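# Limits of Training for Predictable Failures Across Evaluation Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gumbel-tail method forecasts a model's worst deployment score from its $k$ largest evaluation scores. Schwarzer and Niekum (2026a) showed that the forecast typically has an upward bias on smooth tails, that a hidden failure mode can reverse this bias, and that fine-tuning can reduce the error. We bound what any training can achieve when one model is evaluated at many sample sizes, with i.i.d. tasks and with $k$ and the deployment ratio fixed. We assume no smoothness.

First, for bounded scores, the bias summed over logarithmic evaluation size is at least their smooth-tail constant times the score range, up to an explicit boundary term. The constant is optimal, and a hidden mode attains the optimal *upper* constant. Second, under a condition that holds for the standard $k=10$ forecaster at every integer ratio $R\ge4$, removing the bias of a finite-mean score over a range of sizes forces unseen risk to grow as a power of evaluation size. We identify the sharp exponent. Third, over asymptotically wide ranges of large sizes, a log-linear tail minimizes squared over-prediction among all tails with the same average slope. At $k=10$ and $R=100$, no such tail improves on its full squared error by more than a factor of 1.6.

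## 1. Introduction

The developer of a model does not control the size of every evaluation it will face. An auditor may use a different budget, and each stage of a release supplies a larger evaluation set for the next. A model with predictable failures should therefore remain predictable as the evaluation size changes.

Jones et al. (2025) forecast deployment risk by extending a line fitted to the largest evaluation scores. Schwarzer and Niekum (2026a) split the error of this forecast into rank, curvature, and occupancy terms. The rank term usually favors over-prediction. The occupancy term, caused by failure modes that the evaluation misses, favors under-prediction. They then fine-tune the model to minimize the total error at one evaluation size, which includes offsetting the rank term through the shape of the tail.

We ask how far this can go across evaluation sizes, allowing training to choose the score distribution freely. Our main observation is that the forecast is a convex function of the sorted scores. Changing the evaluation size translates the tail-quantile curve, and averaging translates straightens it. Jensen's inequality then makes the straight tail extremal.

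This gives three limits. For bounded scores, the rank bias is a sharp lower bound on the bias accumulated across sizes, up to a boundary term (Section 4). Under an explicit condition on the forecaster, offsetting the bias throughout a range of sizes requires power-law growth of risk (Section 5.1). Over asymptotically wide ranges, log-linear tails minimize squared over-prediction at a given average slope, and every asymptotic minimizer is locally log-linear at almost all sizes (Section 5.2). These results constrain a range of sizes jointly. They give no guarantee at a prescribed size, as the example in Section 5.3 shows.

## 2. Related work

**Forecastability training.** The closest work is Schwarzer and Niekum (2026a), which builds on evaluation-aware reinforcement learning (Deshmukh et al., 2025). We use their estimator and their rank variable. Their expansion concerns a smooth tail near one evaluation size. The extended version (Schwarzer and Niekum, 2026b) shows that other plotting positions can remove the mean of the rank term, and adds a constraint that discourages compressing the tail. We accordingly allow general plotting positions and compare losses at equal tail slope.

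**Least-squares tail estimation.** Schultze and Steinebach (1996), Kratz and Resnick (1996), and Csörgő and Viharos (1997) analyze least-squares tail estimators under regular variation. Barlow and Proschan (1966) compare linear combinations of order statistics with the exponential case under shape restrictions such as a monotone hazard. Our comparisons need neither assumption, because they average over sample sizes.

**Averaging over scales.** Drucker (2013) and Qiao and Valiant (2019) use a random scale to make predictions about arbitrary bounded sequences. Deducing growth from a convolution inequality by testing against powers is classical (Drasin and Shea, 1976). Appendix C adapts that idea to a nonlinear functional on a finite range. Our nonlinearity term resembles the square functions of Dorronsoro (1985), which add up deviations from affine functions over locations and scales.

## 3. Background: forecast error across evaluation sizes

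Fix integers $k,R\ge2$ and let $r=\log R$. Let $X_1\ge\dots\ge X_k$ be the largest of $M\ge k$ i.i.d. scores from a distribution $F$. Let $Y$ be the maximum of $RM$ further independent scores.

The method places rank $j$ at log-survival depth $\log M+a_j$. We allow any fixed offsets with $r\ge a_1>\dots>a_k$. The *standard* offsets are $a_j=-\log j$, as in Appendix G of Schwarzer and Niekum (2026a). Write
$$\langle x,z\rangle=\sum_{j=1}^k(x_j-\bar x)(z_j-\bar z),\qquad \|x\|^2=\langle x,x\rangle,\qquad \rho=r-\bar a>0.$$
Regressing depth on score and inverting the line gives the forecast and its error:
$$J(x)=\bar x+\rho\,\frac{\|x\|^2}{\langle a,x\rangle},\qquad \Delta_M=J(X_1,\dots,X_k)-Y.$$
When all scores are tied we set $J(x)=x_1$. Regressing score on depth instead gives the *direct fit* $J_0(x)=\bar x+\rho\langle a,x\rangle/\|a\|^2$.

Let $q(t)=F^{-1}(1-e^{-t})$, for $t>0$, be the left-continuous tail-quantile curve. Let $\mu_n$ be the expected maximum of $n$ scores. We call
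$$g_M=\mu_{RM}-\mu_M$$
the *unseen risk*: the expected amount by which the deployment maximum exceeds the evaluation maximum.

Let $\Gamma_1<\Gamma_2<\cdots$ be the arrivals of a unit-rate Poisson process. Put $T=(-\log\Gamma_1,\dots,-\log\Gamma_k)$, and let $W$ be independent of $T$ with the law of $T_1+r$. The rank variable and rank bias are
$$\xi=J(T)-W,\qquad b=\mathbb E\xi.$$

Finally, let $e_j$ consist of $j$ ones followed by $k-j$ zeros. For $1\le j<k$, set $f_j=J(e_j)-1$ and $d_j=J_0(e_j)-1$, and define
$$B=\sum_{j<k}\frac{f_j}{j}-r,\qquad b_0=\sum_{j<k}\frac{d_j}{j}-r.$$
These constants depend only on the forecaster and satisfy $b_0\le b\le B$.

## 4. Theory: a conservation law for forecast bias

What happens to the under-prediction caused by a hidden mode as the evaluation grows? We weight size $M$ by $1/M$, so that each order of magnitude counts about equally. Appendix B proves that for every nonnegative score with essential supremum $H<\infty$, and every $m\ge k$,
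$$bH-B\mu_m\;\le\;\sum_{M>m}\frac{\mathbb E\Delta_M}{M}\;\le\;BH+r\mu_{R(m+1)}.\tag{1}$$
Both $b$ and $B$ are optimal. The boundary terms are negligible when substantial failures are rare at the starting size, in the sense that $\mu_{R(m+1)}\ll H$.

The lower bound comes from an identity. The sum in (1) equals
$$bH+\rho\,\mathcal D+O(\mu_{R(m+1)}),\tag{2}$$
where $\mathcal D\ge0$ integrates a squared deviation of $q$ from a line. Thus the first-order effects of curvature and occupancy cancel across sizes, and the remaining effect of tail shape can only raise the total.

A long exponential stretch attains the lower constant in the limit. The upper constant is attained by a pure hidden mode, whose score is $H$ with small probability and zero otherwise. This mode is under-predicted while the evaluation misses it. Once it enters the top $k$, it steepens the line enough to more than repay the deficit.

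For the standard offsets at $k=10$, the constants are as follows. The values of $b$ are the Monte Carlo estimates of Schwarzer and Niekum (2026a), and our proofs do not use them.

| $R$ | $b_0$ | $b$ (exponential) | $B$ (hidden mode) |
|---|---|---|---|
| 10 | 0.37 | 0.79 | 3.98 |
| 100 | 0.85 | 1.53 | 6.64 |
| 1000 | 1.32 | 2.26 | 9.30 |

## 5. Limits: what training can achieve

### 5.1. The price of removing the bias

Training can escape (1) by letting risk keep growing. To find how fast it must grow, let $h_\alpha(t)=(e^{\alpha t}-1)/\alpha$, with $h_0(t)=t$, be the generalized Pareto quantile curve. For $\alpha<1$ define its relative bias
$$\beta(\alpha)=\frac{\mathbb E[J(h_\alpha(T))-h_\alpha(T_1)]}{\Gamma(1-\alpha)\,h_\alpha(r)}-1,$$
where functions act on vectors coordinatewise. We assume that the forecaster satisfies
$$d_1>0,\qquad b_0>0,\qquad f_1<R-1.\tag{P}$$
This holds for the standard offsets at $k=10$ and every $R\ge4$. Under (P), $\beta$ has a smallest zero $\alpha^*$, which lies in $(0,1)$.

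Appendix C proves that for every $\alpha\in(0,\alpha^*)$ there is an $\varepsilon>0$ such that, for every finite-mean $F$ and all $k\le m<n$,
$$\mathbb E\Delta_M\le\varepsilon g_M\ \text{ for all } m\le M\le n\quad\Longrightarrow\quad g_n\ge\varepsilon\,(n/m)^{\alpha}g_m.\tag{3}$$
No exponent above $\alpha^*$ is possible. For comparison, an exponential tail has bounded unseen risk. Removing its bias over ever wider ranges requires replacing it with a much heavier tail.

At $k=10$ and $R=100$ with the standard offsets, $0.04<\alpha^*<0.25$. It follows that every nonconstant score with a finite 25th moment is over-predicted in expectation, by a fixed fraction of $g_M$, at infinitely many sizes.

### 5.2. The optimal tail

Shrinking all scores shrinks the error, so a comparison of shapes must fix the scale. We use the average slope over the range,
$$\sigma=\frac{q(\log n)-q(\log m)}{\log(n/m)},$$
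assumed positive. Draw $y$ uniformly from $[\log m,\log n]$ and evaluate at size $M=\lceil e^y\rceil$. Appendix D proves that, as $m\to\infty$ and $n/m\to\infty$,
$$\liminf\ \frac{\mathbb E[(\Delta_M)_+^2]}{\sigma^2}\;\ge\;\mathbb E[\xi_+^2].\tag{4}$$
Here $F$ is arbitrary and may depend on $m$ and $n$. Exponential tails attain equality. Any sequence that attains it is locally log-linear at all but a vanishing fraction of the values of $y$. Log-linearity, which is an assumption of the Gumbel-tail method, thus emerges as the solution of a training problem.

For the direct fit, the same statements hold for the full squared error. For $J$, (4) bounds the full squared error from below. At $k=10$ and $R=100$ with the standard offsets, $\mathbb E\xi^2<1.6\,\mathbb E\xi_+^2$ (Appendix F). In this limit, no model beats an exponential tail of the same average slope by more than a factor of 1.6.

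### 5.3. Moving the bias

The bias can be concentrated on very few sizes. Under (P), Appendix E constructs a bounded score that is under-predicted in expectation on a set of sizes of logarithmic density one. A second bounded score has vanishing relative bias on such a set. The phrase "infinitely many sizes" in Section 5.1 therefore cannot be strengthened to a positive logarithmic fraction of sizes.

## 6. Discussion

The rank term was derived as a local approximation for smooth tails. Across evaluation sizes, it also sets sharp limits for tails with atoms, gaps, and hidden modes. The results suggest varying the fit size during training, and correcting the rank bias in the forecaster rather than in the model.

We measure errors on the scale where the line is fitted. This matches the RL experiment of Schwarzer and Niekum (2026a), but their language-model experiment transforms errors before squaring them. Only (1) has explicit finite-sample constants: we do not compute $\varepsilon$ in (3) or a rate in (4). For $J$, the exact minimum of the two-sided loss remains open.

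## References

R. E. Barlow and F. Proschan. Inequalities for linear combinations of order statistics from restricted families. *Annals of Mathematical Statistics*, 37, 1966.

S. Csörgő and L. Viharos. Asymptotic normality of least-squares estimators of tail indices. *Bernoulli*, 3(3):351–370, 1997.

S. V. Deshmukh, W. Schwarzer, and S. Niekum. Evaluation-aware reinforcement learning, 2025.

J. R. Dorronsoro. A characterization of potential spaces. *Proceedings of the AMS*, 95, 1985.

D. Drasin and D. F. Shea. Convolution inequalities, regular variation and exceptional sets. *Journal d'Analyse Mathématique*, 29, 1976.

A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 5, 2013.

E. Jones et al. Forecasting rare language model behaviors. arXiv:2502.16797, 2025.

M. Kratz and S. I. Resnick. The qq-estimator and heavy tails. *Stochastic Models*, 12, 1996.

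M. Qiao and G. Valiant. A theory of selective prediction. In *COLT*, 2019.

J. Schultze and J. Steinebach. On least squares estimates of an exponential tail coefficient. *Statistics & Decisions*, 14, 1996.

W. Schwarzer and S. Niekum. Training ML models with predictable failures. In *AIWILD Workshop at ICML*, 2026a.

W. Schwarzer and S. Niekum. Training agents to fail predictably: Fine-tuning for forecastable tail risk. arXiv:2605.15134, 2026b.

## A. An exact decomposition of the forecast

**Setup.** Let $\mathcal K=\{x\in\mathbb R^k:x_1\ge\dots\ge x_k\}$ and $\Phi(x)=J(x)-x_1$. Put $\phi_M=\mathbb E\Phi(X_1,\dots,X_k)$, so that $\mathbb E\Delta_M=\phi_M-g_M$. Sums over $j$ run from $1$ to $k-1$ unless shown otherwise. Constants $C$ may change between lines and never depend on $F$, $m$, or $n$.

**Lemma 1 (linear part and nonnegative remainder).** *There are bounded continuous functions $G_j$ on the nonconstant vectors $z\in\mathcal K$ such that, for every $x\in\mathcal K$,*
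$$\Phi(x)=\sum_jG_j(z)(x_j-x_{j+1})+\rho D(x,z),\qquad D(x,z)=\frac{1}{\langle a,x\rangle}\Big\|x-\frac{\langle a,x\rangle}{\langle a,z\rangle}z\Big\|^2,\tag{5}$$
*with $D=0$ for constant $x$. The function $\Phi$ is convex on $\mathcal K$ and Lipschitz in the spacings $x_j-x_{j+1}$. Moreover $f_j\ge0$, and*
$$\sum_jd_j(x_j-x_{j+1})\le\Phi(x)\le\sum_jf_j(x_j-x_{j+1}).\tag{6}$$

*Proof.* We have $x=x_k\mathbf 1+\sum_j(x_j-x_{j+1})e_j$. Since $\langle a,e_j\rangle=\sum_{i\le j}(a_i-\bar a)>0$, it follows that $\langle a,x\rangle\ge(x_1-x_k)/C$. Define
$$G_j(z)=\frac jk-1+\rho\left(\frac{2\langle z,e_j\rangle}{\langle a,z\rangle}-\frac{\|z\|^2\langle a,e_j\rangle}{\langle a,z\rangle^2}\right).$$
This is bounded because $\|z\|\le\sqrt k\,(z_1-z_k)$. Expanding the square in $D$ gives (5).

Since $D\ge0$ and $D(z,z)=0$, the function $\Phi$ is a maximum of linear functions of the spacings with bounded coefficients. It is therefore convex, positively homogeneous, subadditive, and Lipschitz. This gives the upper bound in (6). The lower bound says $J_0\le J$, which is the Cauchy–Schwarz inequality. Finally, $\langle a,e_j\rangle\le j\rho$, so
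$$f_j=\Big(1-\frac jk\Big)\Big(\frac{j\rho}{\langle a,e_j\rangle}-1\Big)\ge0.\qquad\square$$

The variables $j(T_j-T_{j+1})$ are i.i.d. standard exponentials, independent of $T_k$. Also $\mathbb E\Phi(T)=b+r$. Hence (6) gives $b_0\le b\le B$.

Let $T^M$ be the top $k$ of $M$ standard exponentials, and let $W^M$ be the maximum of $RM$ others. Then $\Delta_M$ has the law of $J(q(T^M))-q(W^M)$. A union bound, and Markov's inequality applied to $2^{-\mathrm{Bin}(M,u)}$, give
$$\Pr(\mathrm{Bin}(M,u)\ge1)\le Mu,\qquad\Pr(\mathrm{Bin}(M,u)<k)\le2^ke^{-Mu/2}.\tag{7}$$
With $u=e^{-t}$, these bound $\Pr(T_1^M>t)$ and $\Pr(T_k^M\le t)$.

**Lemma 2 (limiting depths).** *Let $M=\lceil e^y\rceil$ and $y\to\infty$. The ratio of the density of $(T^M-y,W^M-y)$ to that of $(T,W)$ tends to one uniformly on bounded subsets of $\mathcal K\times\mathbb R$. In particular, the laws converge in total variation.*

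*Proof.* For $t_k>-y$, the density of $T^M-y$ is
$$\frac{M!}{(M-k)!}\,e^{-ky}\,e^{-t_1-\dots-t_k}\,(1-e^{-y-t_k})^{M-k}.$$
Its ratio to the density $\exp(-t_1-\dots-t_k-e^{-t_k})$ of $T$ tends to one locally uniformly. The same calculation applies to $W^M$, and Scheffé's lemma gives the last claim. $\square$

## B. The conservation law

**Proposition 1 (total bias).** *Let the score be nonnegative with essential supremum $H<\infty$, and let $m\ge k$. Extend $q$ by zero on $(-\infty,0]$. Then (1) and (2) hold, with*
$$\mathcal D=\int_{\mathbb R}\mathbb E\,D(q(y+T),T)\,dy.$$
*For each fixed $m$, there are sequences of distributions with $\mu_{R(m+1)}/H\to0$ along which the sum in (1), divided by $H$, tends to $b$ and to $B$, respectively.*

*Proof.* Define $\phi_M$ for $M<k$ by padding the sample with zeros, so that $\phi_0=0$. Write $S=1-F$.

**Spacings.** For every $M$,
$$\mathbb E(X_j-X_{j+1})=\int_0^H\Pr(\mathrm{Bin}(M,S(x))=j)\,dx.$$
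The quantity $(j/M)\Pr(\mathrm{Bin}(M,u)=j)$ is the probability that the $j$th success occurs at trial $M$. For $u>0$ it sums to one over $M$, and its sum over $M\le m$ is at most $1-(1-u)^m$. Hence
$$\sum_{M\ge1}\frac{\mathbb E(X_j-X_{j+1})}M=\frac Hj,\qquad\sum_{M=1}^m\frac{\mathbb E(X_j-X_{j+1})}M\le\frac{\mu_m}j.$$
By Lemma 1, $\sum_M|\phi_M|/M<\infty$, and
$$\sum_{M>m}\frac{\phi_M}M\le(B+r)H,\qquad-C\mu_m\le\sum_{M=1}^m\frac{\phi_M}M\le(B+r)\mu_m.\tag{8}$$

**Evaluation side.** The points $e^{-y}\Gamma_i$ that fall in $(0,1)$ form a $\mathrm{Poisson}(e^y)$ number of i.i.d. uniforms. Thus $q(y+T)$ is the padded top $k$ of a sample of Poisson size. For $M\ge1$ we have $\int_{\mathbb R}\Pr(\mathrm{Poisson}(e^y)=M)\,dy=1/M$, so
$$\sum_{M\ge1}\frac{\phi_M}M=\int_{\mathbb R}\mathbb E\,\Phi(q(y+T))\,dy.$$
Apply (5) with $z=T$. Since $q$ rises from $0$ to $H$,
$$\int_{\mathbb R}[q(y+T_j)-q(y+T_{j+1})]\,dy=H(T_j-T_{j+1}).$$
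The linear part of (5) therefore integrates to $H\Phi(T)$. Taking expectations gives
$$\sum_{M\ge1}\frac{\phi_M}M=(b+r)H+\rho\,\mathcal D.\tag{9}$$

**Deployment side.** For $0\le v<1$,
$$\sum_{M>m}\frac{v^M-v^{RM}}M=\int_{v^R}^v\frac{z^m}{1-z}\,dz,\qquad\int_{v^R}^v\frac{dz}{1-z}=\log(1+v+\dots+v^{R-1}).$$
The logarithm is at most $r$. It is at least $\log(1+(R-1)v^R)\ge rv^R$, by concavity. So the series lies between $rv^{R(m+1)}$ and $rv^m$. Set $v=F(x)$ and use $\int_0^HF(x)^n\,dx=H-\mu_n$ to obtain
$$r(H-\mu_{R(m+1)})\le\sum_{M>m}\frac{g_M}M\le r(H-\mu_m).\tag{10}$$
Equations (8)–(10) give (1) and (2).

**Sharpness.** Take $q(t)=\min\{(t-L)_+,L\}$, so that $H=L$ and $\mu_n\le ne^{-L}$. The remainder $D(q(y+T),T)$ vanishes unless $[y+T_k,y+T_1]$ contains $L$ or $2L$. By (5) it is always at most $C(T_1-T_k)$. Thus $\mathcal D\le C\,\mathbb E(T_1-T_k)^2$, and (2) gives the limit $b$ as $L\to\infty$.

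For a $\mathrm{Bernoulli}(p)$ score, the upper bound in (6) is an equality. Hence $\sum_{M\ge1}\phi_M/M=B+r$. Since $\mu_n\le np$, equations (8) and (10) give the limit $B$ as $p\to0$. $\square$

## C. The critical growth exponent

### C.1. Generalized Pareto tails

For $\alpha<1$,
$$\mathbb E[h_\alpha(T_j)-h_\alpha(T_{j+1})]=\int_{\mathbb R} e^{\alpha s}\Pr(\mathrm{Poisson}(e^{-s})=j)\,ds=\frac{\Gamma(j-\alpha)}{j!},$$
and $\mathbb E[h_\alpha(T_1+r)-h_\alpha(T_1)]=\Gamma(1-\alpha)h_\alpha(r)$. Dominated convergence shows that $\beta$ is continuous. With $p_j(\alpha)=\prod_{i=1}^{j-1}(1-\alpha/i)$, (6) gives
$$\sum_j\frac{d_j}jp_j(\alpha)\le(1+\beta(\alpha))\,h_\alpha(r)\le\sum_j\frac{f_j}jp_j(\alpha).\tag{11}$$

Assume (P). The sequence $d_j=j/k-1+\rho\langle a,e_j\rangle/\|a\|^2$ is concave in $j$ and vanishes at $j=k$. Thus $d_j>0$ for all $1\le j<k$. For $\alpha\le0$ we have $p_j(\alpha)\ge1$ and $h_\alpha(r)\le r$, so $\beta(\alpha)\ge b_0/r>0$. The upper bound in (11) gives $\limsup_{\alpha\uparrow1}\beta(\alpha)\le f_1/(R-1)-1<0$. Hence the smallest zero $\alpha^*$ exists and lies in $(0,1)$.

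If $q=h_\alpha$ with $0<\alpha<1$, then $\Phi(q(T^M))=M^\alpha\Phi(h_\alpha(T^M-\log M))$, and the deployment term scales in the same way. Lemma 2, with uniform integrability from (7), yields
$$g_M\sim\Gamma(1-\alpha)h_\alpha(r)M^\alpha,\qquad\mathbb E\Delta_M/g_M\to\beta(\alpha).\tag{12}$$

### C.2. Arbitrary tails

**Proposition 2 (removing the bias forces power-law growth).** *Assume (P). For each $\alpha\in(0,\alpha^*)$ there is an $\varepsilon>0$, depending only on $\alpha$ and the forecaster, such that (3) holds for every finite-mean $F$ and all $k\le m<n$. For $\alpha>\alpha^*$ there is no such $\varepsilon$.*

*Proof.* The last claim follows from (12) with $q=h_{\alpha^*}$: fix a large $m$ and let $n\to\infty$. For the first claim, suppose that the hypothesis of (3) holds with some $\varepsilon\le1$, to be chosen below.

Let $\nu=dq$ on $(0,\infty)$. With $u=e^{-t}$, define
$$\chi_M(t)=(1-u)^M-(1-u)^{RM},\qquad\omega_M(t)=\Pr(T^M_k\le t)-(1-u)^{RM}.$$
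Then $\omega_M(t)=\Pr(T_k^M\le t<T_1^M)+\chi_M(t)$. Writing $V_M=\mathbb E(X_1-X_k)$, we have $\int\chi_M\,d\nu=g_M$ and $\int\omega_M\,d\nu=V_M+g_M<\infty$. By (7),
$$\omega_M(t)\le\min\{RMu,\ 2^ke^{-Mu/2}\}.\tag{13}$$

**Step 1: unseen risk cannot fall too quickly.** For $m\le M\le n$, the hypothesis gives $\phi_M\le2g_M$. By (6), $V_M\le\kappa g_M$, where $\kappa=2/\min_jd_j$. Deleting one of $M$ scores at random gives $\mu_M-\mu_{M-1}=\mathbb E(X_1-X_2)/M$. Therefore
$$g_{M-1}-g_M\le\mu_M-\mu_{M-1}\le\kappa g_M/M.$$
Iterating,
$$g_M\ge(m/M)^\kappa g_m\qquad(m\le M\le n).\tag{14}$$

**Step 2: a weighted average.** Put $y_0=\log m$, $y_1=\log n$, and $M(y)=\lceil e^y\rceil$. Let $\beta_0=\frac12\min_{[-\kappa,\alpha]}\beta>0$. For a $\delta$-Lipschitz function $\theta:[y_0,y_1]\to[-\kappa,\alpha]$, define the weight $\pi(y)=\exp(-\int_{y_0}^y\theta)$. With $M=M(y)$, define
$$K_y(t)=\mathbb E\sum_jG_j\big(h_{\theta(y)}(T^M-y)\big)\mathbf 1\{T^M_{j+1}\le t<T^M_j\}-(1+\beta_0)\chi_M(t).$$
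Lemma 1 gives $|K_y|\le C\omega_M$ and $\mathbb E\Delta_M-\beta_0g_M\ge\int K_y\,d\nu$. Set $\Lambda(t)=\int_{y_0}^{y_1}\pi(y)K_y(t)\,dy$. By Fubini's theorem,
$$\int_{y_0}^{y_1}\pi(y)\big(\mathbb E\Delta_{M(y)}-\beta_0g_{M(y)}\big)\,dy\ge\int\Lambda\,d\nu.\tag{15}$$

**Step 3: interior depths.** We claim that for some $\delta\in(0,1]$, independent of $m,n,\theta$, we have $\Lambda\ge0$ on $[y_0+1/\delta,\,y_1-1/\delta]$. Note that $\Lambda$ does not involve $F$.

If the claim fails, there is a sequence of counterexamples $(m,n,\theta,t)$ with $\delta\to0$. Along it $t\to\infty$, and we may assume $\theta(t)\to\vartheta\in[-\kappa,\alpha]$. Substitute $y=t-s$. Each fixed $s$ is eventually in the range of integration, and $\pi(t-s)/\pi(t)\to e^{\vartheta s}$. By Lemma 2 and the boundedness and continuity of $G_j$,
$$K_{t-s}(t)\to\mathbb E\sum_jG_j(h_\vartheta(T))\mathbf 1\{T_{j+1}\le s<T_j\}-(1+\beta_0)\Pr(T_1\le s<T_1+r).$$
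By (13), the integrand of $\Lambda(t)/\pi(t)$ is dominated by $Ce^{-(1-\alpha)s}$ for $s\ge0$, and by $C\exp(\kappa|s|-e^{|s|}/2)$ for $s<0$. Dominated convergence and (5) with $x=z=h_\vartheta(T)$ give
$$\frac{\Lambda(t)}{\pi(t)}\to\Gamma(1-\vartheta)\,h_\vartheta(r)\,\big(\beta(\vartheta)-\beta_0\big)>0.$$
This contradiction proves the claim. Fix such a $\delta$, put $A=1/\delta$, and assume for now that $y_1-y_0\ge2A$.

**Step 4: the two ends.** If $t<y_0+A$, then $mu>e^{-A}$. Since $(1-u)^m\le\Pr(T^m_k\le t)$,
$$\omega_m(t)\ge\Pr(T_k^m\le t)\big(1-(1-u)^{(R-1)m}\big)\ge\Pr(T_k^m\le t)/C.$$
Splitting the sample into its first $m$ points and the rest, (7) gives
$$\omega_M(t)\le\Pr(T_k^m\le t)\,2^ke^{-(M-m)u/2}\le C\omega_m(t)\exp\!\big(-\tfrac12e^{-A}(M/m-1)\big).$$
Since $\pi(y)\le e^{\kappa(y-y_0)}$, integration yields $|\Lambda(t)|\le C\omega_m(t)$.

If $t>y_1-A$, then $u\le1/2$ and $nu<e^A$. Hence $\chi_n(t)\ge e^{-2nu}(1-e^{-nu})\ge nu/C$. Using $\pi(y)\le\pi(y_1)e^{\alpha(y_1-y)}$, the first bound in (13), and $\alpha<1$, we obtain $|\Lambda(t)|\le C\pi(y_1)\chi_n(t)$.

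Now require $\varepsilon\le\beta_0/2$. The left side of (15) is then at most $-\frac{\beta_0}2\int\pi(y)g_{M(y)}\,dy$. The right side is at least $-C(V_m+g_m)-C\pi(y_1)g_n$. Since $V_m\le\kappa g_m$, there is a constant $C_1$, independent of $\theta$ and $\varepsilon$, with
$$\int_{y_0}^{y_1}\pi(y)g_{M(y)}\,dy\le C_1\big(g_m+\pi(y_1)g_n\big).\tag{16}$$

**Step 5: choosing the weight.** Let $\ell=\max\{2A,\,2^{\kappa+1}C_1\}$. If $y_1-y_0\le\ell$, then (14) gives $g_n\ge e^{-(\alpha+\kappa)\ell}(n/m)^\alpha g_m$. Otherwise take
$$\theta(y)=\min\{\alpha,\ -\kappa+\delta(y-y_0-\ell)_+\}.$$
On $[y_0,y_0+\ell]$, (14) and $M(y)\le2e^y$ give $\pi(y)g_{M(y)}\ge2^{-\kappa}g_m$. The left side of (16) is therefore at least $2C_1g_m$. Consequently
$$g_n\ge\frac{g_m}{\pi(y_1)}\ge e^{-(\alpha+\kappa)(\ell+(\alpha+\kappa)/\delta)}\,(n/m)^\alpha g_m.$$
Take $\varepsilon$ to be the minimum of this exponential constant, $\beta_0/2$, and $1$. $\square$

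**Consequence for moments.** Suppose the score $X$ is nonconstant and $\mathbb E|X|^p<\infty$ for some $p>1/\alpha^*$. Then $g_m>0$ for every $m$, and $g_n=O(n^{1/p})$ because $\mu_n\le(n\mathbb E|X|^p)^{1/p}$. Choose $\alpha\in(1/p,\alpha^*)$. The conclusion of (3) fails for each fixed $m$ and large $n$. Hence $\mathbb E\Delta_M>\varepsilon g_M$ for infinitely many $M$.

## D. Optimality of log-linear tails

**Proposition 3 (loss floor and its minimizers).** *Consider any sequence $(F,m,n)$ with $m\to\infty$, $n/m\to\infty$, and $\sigma>0$. Draw $y$ and $M$ as in Section 5.2.*

*(a) Inequality (4) holds. For exponential scores, $\mathbb E(\Delta_M)_+^2/\sigma^2\to\mathbb E\xi_+^2$ and $\mathbb E\Delta_M^2/\sigma^2\to\mathbb E\xi^2$.*

*(b) If $\mathbb E(\Delta_M)_+^2/\sigma^2\to\mathbb E\xi_+^2$, then for every fixed $A$,*
$$\sup_{|t|\le A}\left|\frac{q(y+t)-q(y)}\sigma-t\right|\to0\quad\text{in probability.}$$

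*(c) If $J_0$ replaces $J$ in both $\Delta_M$ and $\xi$, then (a) and (b) also hold without positive parts.*

*Proof.* The exponential limits follow from Lemma 2 and the uniform integrability supplied by (7). For general $F$, rescale so that $\sigma=1$. It suffices to consider a subsequence on which $\mathbb E(\Delta_M)_+^2$ has a finite limit $\lambda$.

Put $y_0=\log m$, $y_1=\log n$, and $L=y_1-y_0$. Take $(T,W)$ independent of $y$, and let $\Omega_A$ be the event that all its coordinates lie in $[-A,A]$. Once $y_0>A$, define $Z=J(q(y+T))-q(y+W)$ on $\Omega_A$. The density comparison in Lemma 2 gives, for every $A$,
$$\limsup\mathbb E[Z_+^2\mathbf 1_{\Omega_A}]\le\lambda.\tag{17}$$

**The ends contribute little.** Let $\tau=\max_{i=0,1}[q(y_i+A)-q(y_i-A)]$. With probability $1/L$, the point $y$ lies within distance one of an endpoint attaining this maximum. Independently, with a positive probability that is constant along the sequence, all $T_j$ lie in $[A+1,A+2]$ and $W$ lies in $[-A-2,-A-1]$. On these events $Z\ge\tau$, because $J(x)\ge x_k$. By (17) for $A+2$, we have $\tau^2=O(L)$. In particular, $\tau/L\to0$.

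**Averaging straightens the curve.** Let $\bar q(t)=\mathbb E_y\,q(y+t)$. This function is absolutely continuous on $[-A,A]$, and almost everywhere there
$$|\bar q'(t)-1|=\left|\frac{q(y_1+t)-q(y_0+t)}L-1\right|\le\frac{2\tau}L.$$
The function $J$ is convex, Lipschitz, and equivariant under translation. Hence, uniformly on $\Omega_A$,
$$\mathbb E_yZ\ge J(\bar q(T))-\bar q(W)=\xi+o(1).\tag{18}$$
Combine (17) and (18) with the pointwise inequality $Z_+^2\ge2\xi_+Z-\xi_+^2+(Z_+-\xi_+)^2$. This yields
$$\lambda\ge\mathbb E[\xi_+^2\mathbf 1_{\Omega_A}]+\limsup\mathbb E[(Z_+-\xi_+)^2\mathbf 1_{\Omega_A}].\tag{19}$$
Letting $A\to\infty$ proves (a).

**Equality.** Suppose $\lambda=\mathbb E\xi_+^2$. The last term in (19) is nonnegative, nondecreasing in $A$, and tends to zero as $A\to\infty$. It therefore vanishes for every $A$.

On the event that all $T_j\in[A+2,A+3]$ and $|W|\le A+1$, we have $\xi\ge1$. Thus $Z-\xi\to0$ in probability on that event. Repeat this with an independent copy $W'$ of $W$ and subtract. Writing $\psi_y(t)=q(y+t)-t$, and using the independence of $T$ from $(y,W,W')$, we find that $\psi_y(W)-\psi_y(W')\to0$ in probability on $\{|W|,|W'|\le A+1\}$.

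Fix $0<\eta\le1$, and suppose $\psi_y(t)-\psi_y(t')>3\eta$ for some $t,t'\in[-A,A]$. Monotonicity of $q$ gives $\psi_y(w)-\psi_y(w')>\eta$ throughout $[t,t+\eta]\times[t'-\eta,t']$. The pair $(W,W')$ falls in this square with probability bounded below uniformly in $t,t'$. So the probability of such a $y$ tends to zero, which proves (b).

For (c), $J_0$ is linear and satisfies $J_0(x)\ge x_k$, so (18) holds with equality. Repeat the proof using $Z^2=2\xi Z-\xi^2+(Z-\xi)^2$. $\square$

## E. Concentrating the bias on few sizes

**Proposition 4.** *For each $\alpha\in(0,1)$ there is a bounded score for which $\mathbb E\Delta_M/g_M\to\beta(\alpha)$ along a set of sizes of logarithmic density one.*

Under (P), taking $\alpha$ near one and taking $\alpha=\alpha^*$ give the two examples of Section 5.3.

*Proof.* Let $q=0$ on $(0,1]$, and let $q$ be absolutely continuous with
$$q'(t)=i^{-2}e^{\alpha(t-(i+1)^2)}\qquad\text{for } i^2<t<(i+1)^2,\ i\ge1.$$
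Then $q\le\sum_ii^{-2}/\alpha<\infty$. Consider the sizes with $i^2+\sqrt i\le\log M\le(i+1)^2-\sqrt i$ for some $i$. They have logarithmic density one.

For such an $M$, compare $q$ with $q_i=i^{-2}e^{-\alpha(i+1)^2}h_\alpha$. By (12), the relative bias of $q_i$ tends to $\beta(\alpha)$, and its unseen risk has order
$$\Theta=i^{-2}e^{-\alpha(i+1)^2}M^\alpha\ge i^{-2}e^{-2i-1}.$$
By the Lipschitz property in Lemma 1, replacing $q_i$ with $q$ changes each of $\phi_M$ and $g_M$ by at most $C\int\omega_M|q'-q_i'|\,dt$. The integrand vanishes on $(i^2,(i+1)^2)$.

For $t<i^2$, both derivatives lie in $[0,1]$. By (13), this region contributes at most $Ci^2\exp(-e^{\sqrt i}/2)=o(\Theta)$. For $t>(i+1)^2$, we have $0\le q'\le q_i'$. By (13), this region contributes at most $C\Theta e^{-(1-\alpha)\sqrt i}=o(\Theta)$. The relative bias of $q$ therefore has the same limit. $\square$

## F. Constants for the standard forecaster

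Let $k=10$ and $a_j=-\log j$. Then $\bar a\approx-1.51044$, $\|a\|^2\approx4.83592$, and $\langle a,e_j\rangle=\frac j{10}\log10!-\log j!$. Substitution gives
$$d_1\approx0.3123r-0.4282,\quad f_1\approx0.5959r,\quad b_0\approx0.2067r-0.1063,\quad B\approx1.1545r+1.3252.$$
Thus (P) holds for $R\ge4$. For $R=100$ the coefficients are:

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $d_j/j$ | 1.010 | 1.072 | 0.922 | 0.755 | 0.599 | 0.457 | 0.327 | 0.209 | 0.100 |
| $f_j/j$ | 2.744 | 1.702 | 1.329 | 1.131 | 1.006 | 0.918 | 0.853 | 0.802 | 0.761 |

**The critical exponent.** At $\alpha=0.04$, the lower sum in (11) exceeds $5.14$, while $h_\alpha(r)<5.06$. The sum decreases in $\alpha$ and $h_\alpha(r)$ increases, so $\beta>0$ on $[0,0.04]$. At $\alpha=0.25$, the upper sum is below $7.84$, while $h_\alpha(r)>8.64$. Hence $0.04<\alpha^*<0.25$.

**The factor 1.6.** Put $c_j=(1+d_j)/j$ and $E_j=j(T_j-T_{j+1})$. By (6),
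$$\xi\ge\xi_0:=T_{10}+\sum_jc_jE_j-W,$$
and the summands are independent. Therefore
$$\mathbb E\xi_0^2=b_0^2+\sum_jc_j^2+\sum_{i\ge10}i^{-2}+\frac{\pi^2}6>12.9,$$
$$\mathbb Ee^{-\xi_0/2}=10\sqrt\pi\,\frac{\Gamma(10.5)}{\Gamma(10)}\prod_j\Big(1+\frac{c_j}2\Big)^{-1}<2.17.$$
For all real $x$, the negative part satisfies $x_-^2\le16e^{-2}e^{-x/2}$. Thus $\mathbb E\xi_-^2\le\mathbb E(\xi_0)_-^2<4.7$ and $\mathbb E\xi_+^2\ge\mathbb E(\xi_0)_+^2>8.2$. It follows that $\mathbb E\xi^2/\mathbb E\xi_+^2<1+4.7/8.2<1.6$.
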